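# How Long Recurrent Cascade-Correlation Can Follow an Automaton that It Cannot Represent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kremer identified a large class of finite state automata (FSA) which no Recurrent Cascade-Correlation (RCC) network represents on all strings. This paper asks how many units are needed to follow such an automaton on all strings of length at most $T$. For saturated linear units with arbitrary real weights, the answer is $\Theta(\log T)$. For logistic units with weights of magnitude at most $W$ and a fixed output margin, $\Omega(\log T/\log\log(WT))$ units are necessary, while $O(\log T)$ units with weights polynomial in $T$ suffice. Activations are exact real numbers, and the implied constants depend only on the automaton.

## 1 INTRODUCTION

A proof that a network cannot represent an automaton shows that some string is misclassified. It does not say how long that string is. The distinction matters for RCC [Fahlman, 1991], which keeps adding units until it fits a finite set of strings.

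The theorem of [Kremer, 1996] says that under input of period $p$, an RCC network can sustain only cycles whose length divides $\operatorname{lcm}(2,p)$. We give this theorem a quantitative form and show how far that form can be improved. A network of $N$ saturated linear units can sustain any other given cycle for at most $2^{O(N)}$ steps. For logistic units with weights at most $W$ and a fixed output margin, the limit is $(2N\log W)^{O(N)}$ steps. Both kinds of network can last $2^{\Omega(N)}$ steps with weights $2^{O(N)}$.

Section 2 defines the networks. Section 3 reduces the question about automata to one about activations. Section 4 discusses earlier work. Section 5 gives the construction. Sections 6 and 7 prove the lower bounds for saturated linear and logistic units, and Section 8 concludes.

## 2 RCC NETWORKS

A network has units $1,\dots,N$ and reads a symbol $s(t)$ at each time $t\ge1$. Starting from $a_j(0)=0$, it computes

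$$a_j(t)=\sigma\big(\lambda_j(t)+W_{jj}\,a_j(t-1)\big),\qquad \lambda_j(t)=b_j+U_{j,s(t)}+\sum_{i<j}W_{ij}\,a_i(t).$$

Here $\sigma$ is either the *logistic* function $1/(1+e^{-x})$ or the *saturated linear* function $\min(1,\max(0,x))$. The *weights* are the numbers $b_j$, $U_{j,s}$ and $W_{ij}$. We write $W\ge2$ for a bound on their magnitudes. Unit $N$ is the output.

Suppose that $s(t+P)=s(t)$ for all $t$, where $P$ is even. The *variation* of unit $j$ is

$$V_j(T)=\sum_{t=1}^{T-P}|a_j(t+P)-a_j(t)|.$$

Our bounds on it hold for any initial activations in $[0,1]$. They start from an observation of Kremer's. Once $\lambda_j$ is given, the map from $a_j(t)$ to $a_j(t+P)$ is nondecreasing, because it is composed of an even number of maps which are monotone in the same direction.

Logarithms are binary, except where a complex logarithm is taken. The letter $C$ denotes absolute constants, not always the same.

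## 3 FORBIDDEN AUTOMATA

Let $M$ be a minimal FSA. A network *follows $M$ for $T$ steps* if, after every nonempty string of length at most $T$, its output is at least $2/3$ when $M$ accepts and at most $1/3$ when $M$ rejects. The size of the margin matters little: one more logistic unit turns a margin of $1/W$ around $1/2$ into this one.

Call $M$ *forbidden* if it has a state $q$ and a word $w$ of even length such that $qw\ne q$ but $qw^k=q$ for some $k\ge2$. Equivalently, some input of period $p$ produces a state cycle whose length does not divide $\operatorname{lcm}(2,p)$. This is Kremer's class. It includes the counter modulo 3 (take $w=00$) and the parity automaton (take $w=01$).

Suppose that a network follows a forbidden $M$ for $T$ steps. By minimality, some word $u$ leads to $q$, and some word $v$ is accepted from exactly one of $q$ and $qw$. Append $|v|$ copies of the network which compute, from the current activations, the activations that reading $v$ would produce. In each copy, a self-connection becomes a connection from the preceding copy, and the symbol of $v$ is absorbed into the biases. The result is again an RCC network.

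Feed this network $u$, reset the time to zero, and continue with $www\cdots$. With $P=|w|$, its last unit at time $P\tau$ holds the original output on $uw^\tau v$. This value changes by at least $1/3$ between $\tau$ and $\tau+1$ whenever $\tau$ is a positive multiple of $k$ and $|uw^{\tau+1}v|\le T$. We have shown:

**Lemma 1:** *If $N$ units with weights at most $W$ follow a forbidden $M$ for $T$ steps, then a network of $O(N)$ units with weights at most $2W$ has a unit with variation $\Omega(T)$, for large $T$. The period $P$ and the constants depend only on $M$.*

## 4 PREVIOUS RESULTS CONCERNING THE LIMITS OF RCC

Giles et al. [Giles, 1995] treated constant input, and Kremer treated every period. Ring [Ring, 1998] gave impossibility results for other transfer functions. Knorozova and Ronca showed that the regular languages of tanh cascades with positive self-weights are the star-free ones [Knorozova, 2024a]. They also showed that, for languages with an identity letter, $N$ such units represent at most $3^N$ states [Knorozova, 2024b]. All of these results concern strings of unbounded length. We know of no published lower bound in terms of $T$ for RCC units with continuous activations.

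The proofs for sigmoid units rest on convergence, which is poorly suited to this purpose. The fixed point of $a\mapsto\sigma(4a-2+\lambda)$, for logistic $\sigma$, moves by order $|\lambda|^{1/3}$. An estimate passed along the cascade can therefore lose a cube root at every unit.

Two other tools come close. Oscillation counting [Telgarsky, 2016] applies to feedforward networks. Khovanskii's theory [Khovanskii, 1991] bounds the oscillations of triangular systems of differential equations of bounded degree by $2^{O(N^2)}$. Applied to an RCC network unrolled into $NT$ units, neither gives a bound below $T$.

Several of our ingredients are borrowed. Section 5 combines bit extraction [Bartlett, 1998], flip-flop neurons [Knorozova, 2024a] and parallel prefix computation [Ladner, 1980], which [Liu, 2023] applied to transformers. Sections 6 and 7 use a discrete analogue of Khovanskii's Rolle argument. Rational approximation is an established route to feedforward lower bounds [Siu, 1994], [Li, 2026]. The subdivision in Section 7.2 is in the spirit of [Yomdin, 2008] and [Binyamini, 2019]. For interpolation of the orbits of near-identity maps, see [Gelfreich, 2018].

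## 5 FOLLOWING ANY AUTOMATON FOR A LIMITED TIME

Fix an $n$-state automaton and $T\ge2$. We first build a clock. A saturated linear unit with self-weight 1 and bias $1/T$ has activation $t/T$ for $t\le T$.

For logistic units, put $\theta=1/(11T^2)$, take $G$ with $e^{-G/2}\le\theta^3$, and let

$$a_1(t)=\sigma\big(Ga_1(t-1)\big),\qquad a_2(t)=\sigma\big(4a_2(t-1)-4a_1(t)+2+4\theta\big).$$

Then $a_1(1)=1/2$, and $1-a_1(t)\le\theta^3$ for $t\ge2$. Put $y(t)=a_2(t)-1/2$ for $t\ge1$, and $y(0)=0$. We obtain

$$y(t)=\tfrac12\tanh\big(2(y(t-1)+\theta+\zeta_t)\big),\qquad 0\le\zeta_t\le\theta^3.$$

For $x\ge0$ we have $0\le x-\frac12\tanh 2x\le\frac43x^3$. Hence, for $t\le T$, we get $0\le y(t)\le2\theta t$ and $|y(t)-\theta t|\le12\theta^3T^4<\theta/10$. With either activation, then, an affine function of one unit is within $1/10$ of $t$.

We describe the rest of the network with hard threshold units. Let $K=\lceil\log T\rceil$. The binary digits $\beta_{K-1},\dots,\beta_0$ of $t-1$ need one unit each, since $\beta_k=1$ exactly when

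$$t-\tfrac12-2^k-\sum_{i>k}2^i\beta_i>0.$$

Divide time into consecutive blocks of length $2^k$. Let $F_k(t)$ be the map on states induced by the part of the current block read so far, encoded in $n^2$ bits. Thus $F_0(t)$ depends only on $s(t)$.

Let a register $L_k$ copy $F_k$ while $\beta_k=0$ and hold its value while $\beta_k=1$. Each register bit $z$ thresholds $z(t-1)+\text{set}-\text{reset}-1/2$, where "set" and "reset" are earlier gates. If $\beta_k=0$, then $F_{k+1}=F_k$. Otherwise $F_{k+1}$ is $L_k$ followed by $F_k$. Each level takes $O(n^3)$ units, and $F_K$ determines acceptance.

Every threshold here has margin at least $1/2$. Let $B=O(T+n)$, with $B\ge1$, bound the total absolute weight entering any threshold unit from threshold units. Enlarge $G$ so that $e^{-G/4}\le1/(10B)$, multiply the argument of each threshold by $G$, and replace the threshold by $\sigma$. By induction on time and unit number, each unscaled argument is wrong by at most $1/5$, and each activation by at most $1/(10B)$. This proves:

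**Theorem 1:** *With either activation function, any fixed $n$-state FSA can be followed for $T$ steps by $O(n^3\log T)$ units with weights $O(T^2\log T)$.*

## 6 SATURATED LINEAR UNITS UNDER OSCILLATING INPUT

For a real sequence $y$, let $\operatorname{ch}(y)$ count the changes in its sign, with zero treated as a third sign.

Suppose that $y(\tau+1)=\psi_\tau(y(\tau))$ with every $\psi_\tau$ nondecreasing, and put $d(\tau)=\psi_\tau(0)$. While $d>0$, the sign of $y$ cannot decrease. While $d<0$, it cannot increase. While $d=0$, it can change only to zero, where it stays. Therefore

$$\operatorname{ch}(y)\le2\operatorname{ch}(d)+2.\tag{1}$$

Now fix a saturated linear network and an input of even period $P$. For $k\ge1$, a *$(j,k)$-form* is a sequence

$$\tau\mapsto c+\sum_{i\le j}\ \sum_{r=0}^{kP}c_{ir}\,a_i(P\tau+r)$$

with constant real coefficients. Let $S(j,k)$ be one plus the supremum of $\operatorname{ch}$ over all such forms. Thus $S(0,k)=1$.

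Write $x(\tau)=a_j(P\tau)$, so that $x(\tau+1)=\varphi_\tau(x(\tau))$ with $\varphi_\tau$ nondecreasing. Evaluating $\varphi_\tau(x)$ uses one of the three linear pieces of $\sigma$ at each of $P$ steps. Call this list of pieces the *pattern*.

If the pieces are prescribed, each argument of $\sigma$ is a constant multiple of $x$ plus a $(j-1,1)$-form. Comparing all these expressions with 0 and 1 determines the true pattern. This takes at most $q=2P3^P$ sign tests.

Let $h$ be a $(j-1,1)$-form. Apply (1) to $y=x-h$, for which $d(\tau)=\varphi_\tau(h(\tau))-h(\tau+1)$. The sign of $d$ is determined by the signs of at most $2q$ forms of type $(j-1,2)$, namely the tests at $h(\tau)$ and one expression for each pattern. Hence $\operatorname{ch}(x-h)\le4q\,S(j-1,2)$.

Each test at $x(\tau)$ is either a $(j-1,1)$-form or a nonzero multiple of some $x-h$. The pattern along the actual orbit therefore changes at most $Z=4q^2S(j-1,2)$ times.

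Next let $y$ be a $(j,k)$-form, and consider a maximal run of values of $\tau$ with the same pattern $\pi$. On this run, $x(\tau+1)$ equals $\mu_\pi x(\tau)$ plus a $(j-1,1)$-form, where $\mu_\pi\in\{0,W_{jj}^P\}$ is nonnegative. Wherever the next $k$ periods all use $\pi$, the value $y(\tau)$ is a fixed multiple of $x(\tau)$ plus a fixed $(j-1,k)$-form. So, except at the last $k$ points of the run,

$$y(\tau+1)=\mu_\pi y(\tau)+d_\pi(\tau),$$

where $d_\pi$ is a $(j-1,k+1)$-form.

The same $d_\pi$ serves every run with pattern $\pi$, so its sign changes are counted only once. Applying (1) on each run gives

$$\operatorname{ch}(y)\le2\sum_\pi\operatorname{ch}(d_\pi)+(k+2)(Z+1).$$

Consequently $S(j,k)\le q\,S(j-1,k+1)+15kq^2S(j-1,2)$, and induction on $j$ yields $S(j,k)\le k(32q^2)^j$.

For $1\le r\le P$, the difference $a_j(P\tau+r+P)-a_j(P\tau+r)$ is a $(j,2)$-form. On each run of constant sign, its absolute values sum to at most 1. Hence $V_j(T)\le2P(32q^2)^N$. Together with Lemma 1 and Theorem 1, this gives:

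**Theorem 2:** *For $N$ saturated linear units with arbitrary real weights, under input of even period $P$, we have $V_j(T)\le2^{CPN}$ for all $j$ and $T$. The least number of such units which follow a given forbidden automaton for $T$ steps is $\Theta(\log T)$.*

## 7 LOGISTIC UNITS UNDER OSCILLATING INPUT

A logistic unit cannot be eliminated by a linear recurrence. Our main result shows that it nevertheless obeys nearly the same bound.

**Theorem 3:** *For $N$ logistic units with weights at most $W$, under input of even period $P$, and for $T\ge2$,*

$$V_j(T)\le\big(PN\log(WT)\big)^{CPN}.$$

We will cut time into intervals on which every activation is extremely close to a polynomial. Each unit will multiply the error by a controlled factor, without taking a root of it, and will leave the degree unchanged. Section 7.1 treats a nearly linear recurrence. Section 7.2 reduces a general unit to that case. Section 7.3 gives the induction along the cascade.

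### 7.1 A NEARLY LINEAR RECURRENCE

Let $m\ge2$ be an integer, and let $J$ consist of $\ell\ge2$ consecutive integers starting at $t_1$. Let $g(y,t)$ be holomorphic near the set $|y|\le50$, $|t-t_1|\le10\ell$, and real for real arguments. Assume that on this set

$$|\partial_yg-\alpha|\le|\alpha|/100,\qquad |g(0,t)-b|\le|b|/100,\tag{2}$$

for real constants $b$ and $\alpha\ne0$ with $\alpha\ge-3/2$. Let $y(t)$ be a real sequence on $J$ with

$$|y(t)|\le1,\qquad |y(t+1)-y(t)-g(y(t),t)|\le\delta\le1/\ell,\tag{3}$$

the second condition holding whenever $t,t+1\in J$.

Put $\nu=|\alpha|+1/\ell$. Summing the increments of $y$ gives $0.99|b|\le1.01|\alpha|+5/\ell$. Hence $|b|\le6\nu$, and $|g|\le100\nu$ on the whole set.

*Short intervals.* Call a subinterval *short* if it has at most $\max(1,1/(2000\nu))$ points. Put $k=m+1$. On at most $k$ points, a polynomial of degree $m$ interpolates $y$ exactly. So consider a short interval with more than $k$ points, starting at $t_2$. Then $k\nu<1/2000$.

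Let $\hat y$ solve $\hat y(t+1)=\hat y(t)+g(\hat y(t),t)$ exactly, with $\hat y(t_2)=y(t_2)$. On the interval, $|\hat y|\le2$. Each step has Lipschitz constant at most $1+2\nu$, so $|\hat y-y|\le2\delta\ell$.

For $0\le s\le1$, let $E_s$ be the bidisc $|y|\le2+s$, $|t-t_2|\le(1+s)/\nu$. For holomorphic $F$, define

$$(\Delta F)(y,t)=F(y+g(y,t),\,t+1)-F(y,t).$$

One step carries $E_s$ into $E_{s+1/(2k)}$. For $s\le1-1/k$, Cauchy's estimates therefore give

$$\sup_{E_s}|\Delta F|\le300k\nu\sup_{E_{s+1/k}}|F|.$$

Starting from $F(y,t)=y$ and iterating, we find that the $k$-th differences of $\hat y$ are at most $3(300k\nu)^k$. The Newton interpolation polynomial of degree $m$ based at $t_2$ thus has error, at a point $t_2+i$ of the interval, at most

$$3\binom ik(300k\nu)^k\le3(300e\nu i)^k\le3\cdot2^{-k}.$$

So on every short interval, $y$ is within $C(\delta\ell+2^{-m})$ of a polynomial of degree at most $m$.

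Put $\gamma=\min(1,|\alpha|)$ and $n=\lceil4m/\gamma\rceil$. A subinterval of $i$ points can be cut into $O(1+\min(i,i\nu))$ short ones, which is $O(m)$ if $i\le2n$. This handles all of $J$ when $\ell\le2n$. Otherwise it handles the first and last $n$ points.

*The middle.* Now $\ell>2n$, so $\nu\le2|\alpha|$ and $|b|\le12|\alpha|$. Put $\mu=1+\alpha$. Since $\mu\ge-1/2$, we have $\big|1-|\mu|\big|\ge|\alpha|/3$. For complex $t$ with $|t-t_1|\le9\ell$, consider the equations

$$y_{i+1}-\mu y_i=g(y_i,t+i)-\alpha y_i\qquad(-n\le i<n),$$

with $y_{-n}=0$ if $\alpha<0$, and $y_n=0$ if $\alpha>0$.

By a geometric series, the inverse of the linear operator on the left has norm at most $3/|\alpha|$ in the maximum norm. On the ball $\max|y_i|\le50$, the right side is at most $13|\alpha|$ and has Lipschitz constant at most $|\alpha|/100$. The contraction principle gives a solution in this ball. Its middle entry $Y(t)=y_0$ is holomorphic in $t$, real for real $t$, and bounded by 50.

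For an integer $t$ in the middle of $J$, put $z_i=y(t+i)-y_i$. Then $|z_i|\le51$ and $|z_{i+1}-\mu_iz_i|\le\delta$, where $|\mu_i-\mu|\le|\alpha|/100$. If $\alpha<0$, then $|\mu_i|\le1-|\alpha|/4$, and we iterate forward from $-n$. If $\alpha>0$, then $\mu_i\ge1+\alpha/2$, and we iterate backward from $n$. In both cases

$$|y(t)-Y(t)|\le51e^{-\gamma n/4}+n\delta\le51e^{-m}+\delta\ell.$$

The Taylor polynomial of $Y$ of degree $m$ at $t_1$ is within $C2^{-m}$ of $Y$ on $J$. We have proved:

**Lemma 2:** *Under the assumptions above, $J$ can be cut into $Cm$ intervals, on each of which $y$ is within $C(\delta\ell+2^{-m})$ of a polynomial of degree at most $m$.*

### 7.2 A MONOTONE RECURRENCE

Let $D,m\ge2$ be integers, $L\le2^m$ and $\varepsilon\ge2^{-m}$. Let $I$ be an interval of at most $L$ integers. Assume that on $I$

$$x(t+1)=\varphi_t(x(t)),\qquad x(t)\in[0,1],\qquad\varphi_t:\mathbb R\to[0,1]\text{ nondecreasing}.\tag{4}$$

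Assume also that $f=f_1/f_2$ is a quotient of real polynomials of degree at most $D$, with

$$f_2(x,t)\ne0\quad\text{and}\quad|f(x,t)-\varphi_t(x)|\le\varepsilon\qquad(x\in[-10,10],\ t\in I).\tag{5}$$

No bound on the coefficients of $f$ is assumed. We will approximate $x$ within $CDL\varepsilon$.

Put $\eta=10^{-6}/D$ and $R_0=3L\varepsilon/\eta$. If $R_0\ge1$, the zero polynomial suffices, so assume $R_0<1$. The *scales* are the numbers $R=2^kR_0\le2$ with $k\ge0$. The *grid* of scale $R$ consists of the integer multiples of $\eta R$ in $[-2R,2R]$. The union $\Gamma$ of the grids has $O(Dm)$ points.

*Step 1: Making the geometry nearly constant.* Write $A=\partial_xf-1=f_3/f_2^2$, where $f_3$ is a polynomial of degree at most $2D$. By (4) and (5), $f_3$ is not identically zero. Let $r_0=0,r_1,r_2,\dots$ be the distinct roots in $x$ of $xf_2f_3$, regarded as algebraic functions of $t$. There are at most $4D$ of them, and

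$$A(x,t)=\beta(t)\prod_k(x-r_k(t))^{n_k},\qquad\sum_k|n_k|\le4D,\tag{6}$$

where $\beta$ is rational and the $n_k$ are integers. For a *centre* $c=(r_i+r_k)/2$, allowing $i=k$, put

$$d_c(z,t)=f(c(t)+z,\,t)-c(t+1)-z.$$

The *test functions* are $\beta$, the differences $r_i-r_k$, and the functions $d_c(\kappa,\cdot)$ for $\kappa\in\Gamma$. We include all choices of branches at $t$ and $t+1$, and omit expressions whose denominator vanishes identically.

Each test function is a rational expression of degree $O(D)$ in $t$ and at most four roots. By Bézout's theorem, its graph lies on an irreducible plane curve of degree at most $D^C$. It therefore has at most $D^C$ branch points, poles and isolated zeros. Unless it is constant, it takes each value at most $D^C$ times.

Let $S\subset\mathbb C$ contain all these branch points, poles and zeros, together with the zeros of the leading coefficient of $xf_2f_3$ in $x$. Then $|S|\le(Dm)^C$.

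Let $\Lambda$ be a sufficiently large fixed power of $D$. Bisect $I$ repeatedly. Stop at an interval $I'$ of $\ell'$ points if $\ell'=1$, or if its first point is farther than $\Lambda\ell'$ from $S$. In each generation, a point of $S$ causes $O(\Lambda)$ bisections. Hence at most $(Dm)^C$ intervals result. Single points, here and below, need no further treatment.

Fix $I'$, and let $\Omega$ be the disc of radius $20\ell'$ about its first point. The roots are single-valued on the concentric disc of radius $\Lambda\ell'$. From now on, $c(t)$ and $c(t+1)$ use the same branches.

Bloch's theorem says that a function $F$ holomorphic on a disc of radius $r$ about $t$ covers a disc of radius $r|F'(t)|/C$. Apply it to $\log\xi$, where $\xi$ is a nonconstant test function, $t\in\Omega$ and $r=\Lambda\ell'/2$. The image contains at most $D^C$ points congruent modulo $2\pi i$. Hence $|\xi'/\xi|\le D^C/(\Lambda\ell')$ on $\Omega$. By the choice of $\Lambda$, every test function satisfies

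$$|\xi(t)-\xi(t')|\le\eta|\xi(t')|\qquad(t,t'\in\Omega).\tag{7}$$

*Step 2: Removing crossings.* Complex conjugation permutes the root branches on $\Omega$. Call a centre *real* if it averages a branch and its conjugate. For a real centre $c$, the sequence $z(t)=x(t)-c(t)$ obeys the nondecreasing maps

$$\psi_t(z)=\varphi_t(c(t)+z)-c(t+1).$$

By (5), $|\psi_t(z)-z-d_c(z,t)|\le\varepsilon$ whenever $|c(t)+z|\le10$.

Call $\kappa\in\Gamma$ *active* for $c$ if $|c(t)+\kappa|\le10$ and $|d_c(\kappa,t)|>\varepsilon$ throughout $I'$. In that case (7) shows that $\psi_t(\kappa)-\kappa$ has constant sign. By (1), the sign of $z(t)-\kappa$ changes at most twice.

Cut $I'$ at all these changes, for all real centres and active points. This makes $O(D|\Gamma|)$ cuts. Let $J$ be one of the resulting intervals, and let $t_1$ be its first point.

*Step 3: Trapping the orbit.* Put $\rho_k=|x(t_1)-r_k(t_1)|$ and $\rho=\min_k\rho_k$. Since $r_0=0$, we have $\rho\le1$. Let $c$ be the real centre of a nearest root, and put $z=x-c$. Let $R$ be the least scale with $R\ge\rho$, and put $h=\eta R\ge3L\varepsilon$.

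We have $|z(t_1)|\le R$. The nearest root and its conjugate have modulus at most 2 at $t_1$, and both lie within $2\rho_k$ of $r_k(t_1)$. So (7) gives, on $\Omega$,

$$|c(t)|\le3,\qquad |(r_k-c)(t)-(r_k-c)(t_1)|\le2\eta\rho_k.\tag{8}$$

In particular, $c$ is within $C\varepsilon$ of its Taylor polynomial of degree $m$ on $I'$. Also $|c+\kappa|\le7$ for every $\kappa\in\Gamma$.

Call a gap $[\kappa,\kappa+h]$ of the grid of scale $R$ *clear* if it contains no $r_k(t)-c(t)$ with $t\in J$. We claim that if such a gap has $\kappa\ge z(t_1)$, then $z\le\kappa+h$ on $J$.

If either endpoint is active, the claim follows from Step 2. Otherwise, (7) gives $|d_c|\le2\varepsilon$ at both endpoints throughout $J$. The derivative $\partial_zd_c=A$ has no zero in a clear gap, so this bound holds across the gap. Since $\psi_t$ is nondecreasing, induction gives

$$z(t)\le\kappa+3\varepsilon(t-t_1)\le\kappa+h.$$

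Symmetrically, $z$ cannot pass through a clear gap below $z(t_1)$.

*Step 4: Approximating the orbit.* Suppose first that $R=R_0$. By (8), a root with $\rho_k>2R$ obstructs no gap within distance $R$ of $z(t_1)$. Any other root moves by at most $4h$ relative to $c$, so it obstructs at most ten gaps. On each side of $z(t_1)$ there are at least $1/\eta-2>40D$ gaps within distance $R$, and hence a clear one. Thus $|x-c|\le2R_0$ on $J$, and the Taylor polynomial of $c$ is the required approximation.

Suppose instead that $R>R_0$. Then every $\rho_k$ exceeds $R/2$. Choose a grid point $\kappa$ with $\kappa\le z(t_1)<\kappa+h$. By (8), the gaps on both sides of $[\kappa,\kappa+h]$ are clear. Define

$$y(t)=\frac{z(t)-\kappa}{2h},\qquad g(y,t)=\frac{d_c(\kappa+2hy,\,t)}{2h},\qquad\delta=\frac{\varepsilon}{2h}\le\frac1{6L}.$$

Step 3 gives $|y(t)|\le1$, so (3) holds.

For $|y|\le50$ and $t\in\Omega$, (8) shows that $c(t)+\kappa+2hy-r_k(t)$ differs from $x(t_1)-r_k(t_1)$ by at most

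$$101h+2\eta\rho_k\le204\eta\rho_k.$$

Therefore $g$ is holomorphic there. By (6) and (7), its derivative $\partial_yg=A$ is within one percent of the nonzero real number $\alpha=A(x(t_1),t_1)$. Applying (7) to $d_c(\kappa,\cdot)$ gives the second half of (2), with $b=g(0,t_1)$.

Finally, $y+g(y,t_1)$ is within $\delta$ of a nondecreasing function on $[-1,1]$. If $\alpha<0$, comparing the endpoints gives $2+1.98\alpha\ge-2\delta$. Hence $\alpha\ge-3/2$.

Lemma 2 now applies. Since $x=c+\kappa+2hy$ and $h\le1$, it approximates $x$ within $CL\varepsilon$ on each of $Cm$ intervals. Multiplying the numbers of pieces from Steps 1, 2 and 4, we obtain:

**Lemma 3:** *Under (4) and (5), with $L\le2^m$ and $\varepsilon\ge2^{-m}$, the interval $I$ can be cut into $(Dm)^C$ intervals, on each of which $x$ is within $CDL\varepsilon$ of a polynomial of degree at most $m$.*

### 7.3 THE WHOLE CASCADE

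We need two classical facts.

- The function $|x|$ is within $3e^{-\sqrt k}$ of a rational function of degree $O(k)$ on $[-1,1]$ [Newman, 1964].
- A function holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-axis sum $1+s$ is within $2B(1+s)^{-k}/s$ of a polynomial of degree $k$ on $[-1,1]$ [Trefethen, 2013, Theorem 8.2].

Clipping the argument of $\sigma$ to $[-m',m']$, where $m'=m+3$, changes its value by at most $2^{-m'}$. The clipped argument is $(|x+m'|-|x-m'|)/2$. The first fact approximates it within $2^{-m'}$ on $[-2^m,2^m]$, with degree $O(m^2)$. Since $\sigma$ is bounded on the strip $|\operatorname{Im}x|\le1$, the second fact approximates $\sigma$ within $2^{-m'}$ on $[-m'-1,m'+1]$, also with degree $O(m^2)$. Composing them gives a rational function $\tilde\sigma$ of degree $O(m^4)$, within $2^{-m}$ of $\sigma$ on $[-2^m,2^m]$.

Put

$$m=\big\lceil C_1(PN\log(WT))^2\big\rceil,\qquad e_j=2^{-m}(mNWT)^{C_0Pj}.$$

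The absolute constant $C_0$ is fixed by the induction step below and does not depend on $C_1$. We then take $C_1$ large enough that $e_N\le1/T$ and $20NWT\le2^m$.

Call an interval of times *$j$-good* if, on each of its residue classes modulo $P$, each of $a_1,\dots,a_j$ is within $e_j$ of a polynomial of degree at most $m$. We show that $\{1,\dots,T\}$ can be cut into at most $m^{C_0Pj}$ intervals which are $j$-good.

**Basis:** For $j=0$ there is nothing to approximate.

**Assumption:** The claim holds for $j-1$.

**Proof:** Fix a $(j-1)$-good interval and a residue $r$. Put $x(\tau)=a_j(r+P\tau)$, and set aside the last time of this class in the interval. For every other $\tau$, we have $x(\tau+1)=\varphi_\tau(x(\tau))$, where $\varphi_\tau$ is nondecreasing and involves $P$ values of $\lambda_j$ from the interval.

Each of these values is within $NWe_{j-1}$ of a polynomial in $\tau$ of degree at most $m$. Substitute these polynomials into $\varphi_\tau$, and replace $\sigma$ by $\tilde\sigma$. The result is a rational function $f(x,\tau)$ of degree $D\le m^{CP}$.

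Since $\sigma$ is 1-Lipschitz, each of the $P$ steps multiplies the existing error by at most $W$ and adds at most $2NWe_{j-1}$. For $|x|\le10$, all arguments of $\tilde\sigma$ stay below $20NW$ in magnitude. Thus (5) holds with $\varepsilon=2NW^{P+1}e_{j-1}$.

Lemma 3, with $L=T$, gives $(Dm)^C$ pieces and error $CDT\varepsilon$. Make these cuts for all $P$ residues. For a suitable $C_0$, the interval falls into at most $m^{C_0P}$ pieces, and the error is at most $e_j$. $\square$

Now consider one residue class of an $N$-good interval, and let $Q$ be the polynomial approximating $a_j$. At these times $Q$ lies in $[-1,2]$. Since $Q(t+P)-Q(t)$ has degree below $m$, its values form at most $m$ monotone runs, with total variation at most $3m$.

The approximation errors contribute at most $2Te_N\le2$ to $V_j(T)$ altogether. Each boundary between intervals contributes at most $P$. Hence

$$V_j(T)\le P(3m+1)\,m^{C_0PN}+2,$$

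which proves Theorem 3.

Combining Theorem 3 with Lemma 1, a network which follows a forbidden automaton for $T$ steps satisfies

$$\log T=O\big(N\log(2N\log(WT))\big).$$

If $N\le\log T$, the right side is $O(N\log\log(WT))$. Separating the cases $T\le W$ and $T>W$ also gives $\log T=O(N\log(2N\log W))$. We conclude:

**Theorem 4:** *If $N$ logistic units with weights at most $W$ follow a forbidden automaton for $T$ steps, then*

$$N=\Omega\!\left(\frac{\log T}{\log\log(WT)}\right)\qquad\text{and}\qquad T\le(2N\log W)^{O(N)},$$

*where the constants depend only on the automaton.*

## 8 CONCLUSIONS

Every automaton in Kremer's class has the same cost in order of growth when the units are saturated linear, namely $\Theta(\log T)$ units. For logistic units with weights allowed up to $W$, where $T^3\le W\le2^{(\log T)^{O(1)}}$, the cost lies between $\Omega(\log T/\log\log T)$ and $O(\log T)$. In particular, Kremer's theorem cannot be strengthened to force more than logarithmic growth.

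Large weights are an expensive substitute for units. By Theorem 4, a logistic network of fixed size can follow a forbidden automaton for $T$ steps only if $\log W$ grows at least as a power of $T$.

Two questions about logistic units are not settled here. One is whether the factor $\log\log T$ can be removed. The other is whether a comparable bound holds with no restriction on the weights, as it does for saturated linear units.
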